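# The price of prior knowledge when useful features are rare and weak

Claude

*Autonomous unpublished manuscript*

**In the rare/weak model of two-class classification there is a region of parameter space where every trained classifier fails, although anyone who knew enough of the useful features would succeed. We ask how many bits of prior knowledge close this gap, allowing knowledge of any form and arbitrary classifiers. We determine the limiting optimal error throughout the region, for fixed, slowly growing, and polynomially growing sample sizes. A budget of bits is worth as much as a certain whole number of known useful features, and each feature has an explicit price. The price falls with the square root of the fraction of the training set examined before the knowledge is acquired. A still lower price gives the exact exponent of the probability that an unaided classifier succeeds by luck.**

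advice | Gaussian isoperimetry | phase diagram | region of impossibility | strong converse

High-throughput studies rarely start from nothing. Investigators consult pathway databases and earlier gene lists, and they run follow-up experiments. When a study is too small to find the useful features by itself, one would like to know how much of this outside information it needs.

Jin (1) identified when a study is too small, in the rare/weak model of Donoho and Jin (2, 3). Ingster, Pouet, and Tsybakov (4) independently obtained a minimax counterpart. In Jin's *region of impossibility*, every trained classifier has error tending to 1/2, yet prior knowledge of enough useful features would drive the error to 0.

That result leaves the cases between these extremes open. As stated, it does not even exclude that one bit suffices. A procedure that is perfect half of the time, and perfectly wrong otherwise, has average error 1/2, and one bit would repair it. Knowledge also need not be a list of features. It may be a checksum, or a weak hint about many features at once, and a nonlinear classifier may decode it with the help of the fresh observation.

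We determine what the best such knowledge achieves. The critical amount is of order $n+\log p$ bits, for $n$ samples and $p$ features, and we find the sharp constant and the whole error curve. The same argument shows how many independent studies must be run before one of them yields a rule that works on fresh data.

## Classification with Outside Help

Let $I=(I_1,\dots,I_p)$ have independent Bernoulli($\epsilon$) coordinates, and put $\mu=\mu_0I$. Feature $j$ is *useful* if $I_j=1$. Given $\mu$, we observe $n$ independent training vectors $X_i\sim N(Y_i\mu,\mathrm{Id})$ with known labels $Y_i=\pm1$. The task is to label a fresh vector $X\sim N(Y\mu,\mathrm{Id})$, where $Y=\pm 1$ with equal probability.

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Taking the sign of the sum of $k$ known useful features gives error

$$\mathcal E(k)=\Phi(-\mu_0\sqrt k),\qquad k=0,1,2,\dots \tag{1}$$

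**Calibration and Growth Regimes.** Put $L=\log p$. As in ref. 1, let $p\to\infty$ with

$$\epsilon=p^{-\beta},\qquad n\mu_0^2=2rL .$$

The sample size has *no growth* (N) if $n$ is fixed, *slow growth* (S) if $n\to\infty$ and $n=p^{o(1)}$, and *regular growth* (R) if $n=p^{\theta+o(1)}$ with $0<\theta<1$. Set $\theta=0$ in (N) and (S). Set $\nu=1/n$ in (N) and $\nu=0$ otherwise. The three regions of impossibility in ref. 1 then have the common form

$$0<\beta<1-\theta,\qquad 0<(1+\nu)r<(1-\theta)\,\rho\Big(\frac{\beta}{1-\theta}\Big), \tag{2}$$

where $\rho(x)=(x-1/2)_+$ for $x\le 3/4$ and $\rho(x)=(1-\sqrt{1-x})^2$ for $x\ge3/4$. We assume Eq. **2** throughout and write $d=1-\theta-\beta>0$.

**Two Sources of Help.** A *budget* $B=B_p\ge0$ stands for $B\log_2p$ bits, so that $B=1$ is the length of one feature's address.

*An expert* knows $\mu$ and sees the first $n_1$ training samples, where $n_1/n\to\alpha\in[0,1]$. The expert sends a message $M$ with at most $p^B$ possible values. The classifier may use $M$ and all $n$ samples. Prior knowledge in the strict sense is the case $n_1=0$. The case $n_1=n$ covers any adaptive sequence of $B\log_2p$ yes/no experiments performed after the study.

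*A contest* has $\lfloor p^B\rfloor$ teams. Each draws its own $n$ samples with the same $\mu$ and trains a classifier. A judge who knows $\mu$ then selects one of the classifiers.

Randomization, including a shared random seed, is allowed. For either source, let $\mathrm{Err}(B)$ be the infimum of the misclassification probability over all schemes with budget $B$.

***Definition 1:*** The *price* $\gamma$ of a useful feature is given by Table 1.

**Table 1. Sources of help and their prices**

| Source | Price |
|---|---|
| Expert who sees a fraction $\alpha$ of the data | $\gamma_\alpha=\beta-(1+\nu)r-2\sqrt{\alpha rd}$ |
| Contest | $\gamma_*=(\sqrt{1-\theta-\nu r}-\sqrt r)^2-d$ |

These prices satisfy $0<\gamma_*<\gamma_1\le\gamma_\alpha<1$. Indeed, Eq. **2** and $\rho(x)\le(1-\sqrt{1-x})^2$ give

$$\gamma_1\ge1-\theta-\big(\sqrt{(1+\nu)r}+\sqrt d\big)^2>0.$$

Since $\gamma_1=1-\theta-\nu r-(\sqrt r+\sqrt d)^2$, we also get $\gamma_*>0$. The inequality $\gamma_*<\gamma_1$ follows from Eq. **7** below.

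**The Optimal Error.** A budget $B$ buys $\lfloor B/\gamma\rfloor$ useful features, and no other way of spending it does better.

**Theorem 1.** *Fix a growth regime, a point $(\beta,r)$ in its region of impossibility, and a source of help with price $\gamma$. For each $\delta\in(0,\gamma)$, as $p\to\infty$ and uniformly in $B\ge0$,*

$$\mathcal E\Big(\Big\lfloor\frac B{\gamma-\delta}\Big\rfloor\Big)-o(1)\ \le\ \mathrm{Err}(B)\ \le\ \mathcal E\Big(\Big\lfloor\frac B{\gamma+\delta}\Big\rfloor\Big)+o(1). \tag{3}$$

The impossibility theorem of ref. 1 is the case $B=0$. For general $B$ the error curve has one of three shapes.

- If $n/\log p\to0$, the limiting error jumps from 1/2 to 0 as $B$ crosses $\gamma$.
- If $n/\log p$ has a finite positive limit, the curve is a staircase with steps at the multiples of $\gamma$.
- If $n/\log p\to\infty$, the optimal error with $b$ bits is

$$\Phi\Big(-\sqrt{\frac{2r\log2}{\gamma}\cdot\frac bn}\,\Big)+o(1). \tag{4}$$

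In every regime, $o(n+\log p)$ bits leave the whole region of impossibility intact, and any amount of larger order than $n+\log p$ removes all of it.

The terms of $\gamma_\alpha$ have simple meanings. Locating a useful feature without data costs $\beta$. Typical evidence from the training samples refunds $r$, and evidence from the fresh vector refunds $\nu r$. The last term arises because the expert can choose useful features that happened to score unusually well. A pilot study on a quarter of the data already earns half of this last discount.

The price also distinguishes the two pieces of the phase boundary. In (S) and (R), let $r$ increase to the boundary. If $\beta\ge\frac34(1-\theta)$, then $\gamma_1\to0$. If $\beta<\frac34(1-\theta)$, then $\gamma_1$ tends to $(\sqrt d-\sqrt r)^2>0$, so the need for help disappears abruptly at the boundary. The price $\gamma_0$ of strictly prior knowledge stays positive along the entire boundary.

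***Proof of Theorem 1:*** We first put the two sources in a common form. Multiply each training vector by its label, and introduce one additional $N(\mu,\mathrm{Id})$ sample that is used only in the proof. Let $D_1$ consist of the first $n_1$ samples and the seed. Let $D_2$ consist of the other $n-n_1+1$ samples, and put $D=(D_1,D_2)$. In a contest, take $n_1=n$, let $M$ be the index of the winner, and let $D_1$ contain the winner's samples.

Write $P$ for the law of $(I,D)$ in the unaided model and $Q$ for the actual law of $(I,D,M)$. For every event $A$,

$$Q\{(I,D)\in A,\ M=a\}=E_P[w_a(I,D_1)1_A],\qquad 0\le w_a\le1,\quad 1\le a\le p^B. \tag{5}$$

For an expert, $w_a$ is the conditional probability of sending $a$, so $\sum_aw_a=1$. For a contest, $w_a$ is the conditional probability that team $a$ wins, given $I$, the seed, and that team's samples.

Let $V_j$ and $U_j$ be the $z$ scores of feature $j$ in $D_1$ and $D_2$. (If $n_1=0$, draw $V\sim N(0,\mathrm{Id})$ from the seed.) Under $P$ and given $I$, these are independent normals with variance 1 and means $\sigma_1I_j$ and $\sigma_2I_j$, where

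$$\sigma_i^2=(2r_i+o(1))L,\qquad r_1=\alpha r,\quad r_2=(1-\alpha+\nu)r .$$

Under $P$ and given $D$, the $I_j$ are independent, with means $\eta_j$ determined by

$$\frac{\eta_j}{1-\eta_j}=\frac{\epsilon}{1-\epsilon}\exp\Big(\sigma_1V_j+\sigma_2U_j-\frac{\sigma_1^2+\sigma_2^2}2\Big). \tag{6}$$

Define $g(q)=\beta-r_1-r_2-2\sqrt{r_1q}$. Direct substitution gives

$$\gamma_\alpha=g(d),\qquad\text{and, when }\alpha=1,\qquad\gamma_*=g(d+\gamma_*). \tag{7}$$

Conditioning on $M$ destroys the independence of the features, so the Hellinger affinity used in ref. 1 no longer factorizes. The following bound needs no independence.

**Lemma 1.** *Let $\mu$ have any finitely supported law on $R^p$, and let $X'\sim N(\mu,\mathrm{Id})$ given $\mu$. For every $\Delta>0$, every classifier $T(X)$ has error at least*

$$\Phi(-\Delta)-\Pr\{\|E[\mu\mid X']\|>\Delta\}.$$

***Proof:*** Let $\xi\sim N(0,\mathrm{Id})$ and $f(x)=E\,e^{\langle x,\mu\rangle-\|\mu\|^2/2}$. The accuracy of $T$ is $E[\phi(\xi)f(\xi)]$, where

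$$\phi(x)=\tfrac12\big(1\{T(x)=1\}+1\{T(-x)=-1\}\big),\qquad E\phi(\xi)=\tfrac12 .$$

The function $\log f$ is convex, and its gradient at $x$ is $E[\mu\mid X'=x]$. Let $G$ be the set where this gradient has norm at most $\Delta$. The claim is trivial if $G$ is empty. Otherwise, let $\psi$ be the supremum of the tangent planes to $\log f$ at points of $G$. Then $\psi$ is $\Delta$-Lipschitz and $\psi\le\log f$, with equality on $G$. Hence $Ee^{\psi(\xi)}\le1$, and the accuracy is at most

$$\Pr\{X'\notin G\}+E[\phi(\xi)e^{\psi(\xi)}].$$

Let $a$ be a median of $\psi(\xi)$. By the Gaussian isoperimetric inequality (5), each of the events $\psi(\xi)>a+\Delta x$ and $\psi(\xi)<a-\Delta x$ has probability at most $\bar\Phi(x)$, for $x\ge0$. Thus $\psi(\xi)$ has the law of $\tilde\psi(W)$, where $W\sim N(0,1)$ and $\tilde\psi$ is nondecreasing, with $\tilde\psi(x)\le a+\Delta x$ for $x>0$ and $\tilde\psi(x)\ge a+\Delta x$ for $x<0$.

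Put $A_\pm=E[e^{\tilde\psi(W)};\pm W>0]$. Then

$$A_+\le e^{a+\Delta^2/2}\Phi(\Delta),\qquad A_-\ge e^{a+\Delta^2/2}\Phi(-\Delta),\qquad A_++A_-\le1,$$

so $A_+\le\Phi(\Delta)$. The Neyman–Pearson lemma gives $E[\phi(\xi)e^{\psi(\xi)}]\le A_+$. ∎

The next lemma says that the data alone contribute nothing. It is essentially the moment calculation underlying ref. 1.

**Lemma 2.** *There is $c>0$ such that $p\,E_P[I_1\eta_1]\le p^{\theta-c}$ for large $p$.*

***Proof:*** For $\lambda\in(0,1]$ we have $\eta_1\le(\eta_1/(1-\eta_1))^\lambda$. Eq. **6** therefore gives

$$E_P[I_1\eta_1]\le2\epsilon^{1+\lambda}e^{\lambda(1+\lambda)(\sigma_1^2+\sigma_2^2)/2}=p^{-(1+\lambda)(\beta-\lambda(1+\nu)r)+o(1)} .$$

Put $x=\beta/(1-\theta)$, which exceeds 1/2 by Eq. **2**. Take $\lambda=1$ if $x\le3/4$, and $\lambda=\sqrt{1-x}/(1-\sqrt{1-x})$ otherwise. In both cases $(1+\lambda)(x-\lambda\rho(x))=1$. Eq. **2** then gives $(1+\lambda)(\beta-\lambda(1+\nu)r)>1-\theta$. ∎

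The main step bounds the length of the posterior mean $m=E_Q[I\mid D,M]$. We prove it, and the matching construction, at the end of the article.

**Lemma 3.** *Let $Q$ be any probability law of the form in Eq.* **5***. Suppose that either (i) $\sum_aw_a=1$ and $\gamma=\gamma_\alpha$, or (ii) $n_1=n$ and $\gamma=\gamma_*$. Fix $\delta\in(0,\gamma)$. There is $c>0$ such that, for large $p$,*

$$E_Q(\|m\|^2-k)_+\le p^{\theta-c},$$

*uniformly over such $Q$, integers $0\le k\le n/r$, and budgets $B\le(k+1)(\gamma-\delta)$.*

**Lemma 4.** *Fix $\delta>0$. Uniformly over integers $1\le k\le\lceil n/r\rceil$, each source of help satisfies $\mathrm{Err}(k(\gamma+\delta))\le\mathcal E(k)+o(1)$. Also, some unaided procedure has, with probability at least $p^{-k(\gamma_*+\delta)}$, error at most $\mathcal E(k)+o(1)$ conditionally on $\mu$ and the training data.*

Let $R$ be the smallest conditional error attainable under $Q$ given the training data, the seed, and $M$. In the setting of Lemma 3, apply Lemma 1 conditionally on these quantities, with $\Delta^2=\mu_0^2(k+p^{\theta-c/2})$. The additional sample plays the role of $X'$.

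Markov's inequality gives $Q\{\mu_0\|m\|>\Delta\}\le p^{-c/2}$. Since $\mu_0^2=p^{-\theta+o(1)}$, we also have $\Delta-\mu_0\sqrt k\to0$. Therefore

$$E_Q(\mathcal E(k)-R)_+\to0,\qquad\text{uniformly for }B\le(k+1)(\gamma-\delta). \tag{8}$$

This remains true for $k>n/r$, because then $\mathcal E(k)\le\bar\Phi(\sqrt{2L})\to0$. Taking $k=\lfloor B/(\gamma-\delta)\rfloor$ proves the lower bound in Eq. **3**.

For the upper bound, use Lemma 4 with $k=\min\{\lfloor B/(\gamma+\delta)\rfloor,\lceil n/r\rceil\}$, or guess if $k=0$. ∎

**Extension to a Single Lucky Study.** Call the error of a trained classifier, conditional on $\mu$ and its training data, its *true error*. This is what a large replication study would measure. For $u\in(0,1/2)$, let $\Pi(u)$ be the supremum, over unaided procedures, of the probability that the true error is at most $u$. Put $z_u=\Phi^{-1}(1-u)$.

**Theorem 2.** *In the region of impossibility, for each fixed $u\in(0,1/2)$,*

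$$\Pi(u)=\begin{cases}p^{-\gamma_*+o(1)},& n/\log p\to0,\\[2pt] \exp\big\{-(1+o(1))\,\gamma_*z_u^2\,n/(2r)\big\},& n/\log p\to\infty.\end{cases}$$

***Proof:*** Fix $\delta\in(0,\gamma_*/2)$, and put

$$k_-=\lfloor(1-\delta)z_u^2/\mu_0^2\rfloor,\qquad k_+=\lceil(1+\delta)z_u^2/\mu_0^2\rceil.$$

Lemma 4 gives $\Pi(u)\ge p^{-k_+(\gamma_*+\delta)}$ for large $p$.

Conversely, let $A$ be the event that a given procedure has true error at most $u$. Suppose that $P(A)\ge p^{-(k_-+1)(\gamma_*-2\delta)}$. Put $N=\lceil1/P(A)\rceil$ and $w_a=1_A/(NP(A))$ for $1\le a\le N$. This defines a law $Q$ as in case (ii) of Lemma 3, with $N\le p^{(k_-+1)(\gamma_*-\delta)}$.

Under $Q$ the procedure has error at most $u$. For large $p$ this contradicts Eq. **8**, since $\mathcal E(k_-)\ge\Phi(-z_u\sqrt{1-\delta})>u$. Hence $\Pi(u)\le p^{-(k_-+1)(\gamma_*-2\delta)}$.

If $n/L\to0$, then $k_-+1=k_+=1$ eventually. If $n/L\to\infty$, then $k_\pm\to\infty$ and $k_\pm L\sim(1\pm\delta)z_u^2n/(2r)$. Let $\delta\to0$. ∎

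**Extension to Arbitrary Side Information.** Annotations and scores are often noisy and real valued, so it is natural to measure them by mutual information. Let the expert now generate any random element $M$ of a Polish space from $(\mu,D_1)$. We require only that the mutual information between $M$ and $(\mu,D_1)$ be at most $B\log_2p$ bits. Let $\mathrm{Err}_{\rm MI}(B)$ be the optimal error, and let $\bar{\mathcal E}$ be the piecewise linear interpolation of $\mathcal E$ between the integers.

**Theorem 3.** *In the region of impossibility, for each $\delta\in(0,\gamma_\alpha)$ and uniformly in $B\ge0$,*

$$\bar{\mathcal E}\Big(\frac B{\gamma_\alpha-\delta}\Big)-o(1)\le\mathrm{Err}_{\rm MI}(B)\le\bar{\mathcal E}\Big(\frac B{\gamma_\alpha+\delta}\Big)+o(1).$$

The price is thus unchanged, and Eq. **4** still holds.

***Proof:*** For the upper bound, use an independent coin to choose between the schemes for two consecutive values of $k$.

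For the lower bound we use the strong functional representation lemma (6). It states that if $M$ has mutual information $b$ bits with a variable $Z$, then $M$ can be realized as a function of $Z$ and an independent seed, so that its conditional entropy given the seed is at most $b+\log_2(b+1)+4$ bits.

Take $Z=(\mu,D_1)$ and reveal this seed to the classifier. Given the seed, rank the possible values of $M$ by decreasing probability, and let $J$ be the rank of the realized value. Rank $j$ has probability at most $1/j$, so $E\log_2J$ is at most the conditional entropy. Consequently, for each fixed $\zeta>0$,

$$E\log J\le(1+\zeta)BL+O(1). \tag{9}$$

Put $\gamma'=\gamma_\alpha-\delta/2$ and $k(J)=\lfloor\log J/(\gamma'L)\rfloor$. Fix $u\in(0,1/2)$, and let $k$ be the largest integer with $\mathcal E(k)\ge u$. Replace $J$ by a dummy symbol whenever $k(J)>k$. The resulting message has at most $p^{(k+1)(\gamma_\alpha-\delta/4)}$ values, and on the event $\mathcal E(k(J))\ge u$ it gives the same posterior as $J$. By Eq. **8**,

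$$Q\{\mathcal E(k(J))\ge u,\ R<u'\}\to0\qquad\text{for each fixed }u'<u .$$

Applying this on arbitrarily fine finite grids of values $u$ gives $ER\ge E\,\mathcal E(k(J))-o(1)$.

The function $\bar{\mathcal E}$ is decreasing and 1/2-Lipschitz. It is also convex, because $x\mapsto\Phi(-\mu_0\sqrt x)$ is convex. Jensen's inequality gives $E\,\mathcal E(k(J))\ge\bar{\mathcal E}(E\log J/(\gamma'L))$, and Eq. **9** with small $\zeta$ completes the proof. ∎

**Numerical Examples.** Take $\theta=0.4$ and $\beta=0.55$, one of the settings of ref. 1. The phase boundary is at $r\approx0.304$. Table 2 evaluates Eq. **4** at $r=0.2$. Its entries are limiting values, and we have not studied their accuracy at finite $p$.

**Table 2. Bits per training sample needed to reach a target error**

| Source | Price | 20% error | 5% error | 1% error |
|---|---|---|---|---|
| Expert, $\alpha=0$ | 0.350 | 0.89 | 3.42 | 6.83 |
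| Expert, $\alpha=1/4$ | 0.250 | 0.64 | 2.44 | 4.88 |
| Expert, $\alpha=1$ | 0.150 | 0.38 | 1.46 | 2.93 |
| Contest | 0.057 | 0.15 | 0.56 | 1.12 |

Here a bit acquired after the study is worth 7/3 bits acquired before it. The last row says that about $2^{0.56n}$ independent studies are needed before one reaches a true error of 5%.

**Relation to Earlier Work.** The lower bounds of refs. 1 and 4 concern $B=0$. Later work on the rare/weak model allows correlated noise (7), unlabeled samples (8), or more classes (9). We know of no earlier result that quantifies the knowledge needed inside the region of impossibility, or that gives the exponent in Theorem 2.

Our expert names groups of features and lets the unseen data resolve each group. This is the binning idea of Slepian and Wolf (10), and the gap between $\gamma_0$ and $\gamma_1$ parallels the rate loss of Wyner and Ziv (11). The value of a rate-limited message has been studied through testing exponents (12) and growth rates of wealth (13). Those answers are divergences, and a divergence does not determine an error probability that stays away from 0. Lemma 1 is what permits an exact answer here.

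When the posterior mean is bounded everywhere, Lemma 1 follows from the Gaussian comparison for Lipschitz tilts of Gopi, Lee, and Liu (14). Our use of convexity allows the bound to fail on an exceptional set. The additional sample has a counterpart in predictive density estimation (15, 16). Lemma 3 is a relative of Chang's inequality, and its first step is close to the entropy argument of ref. 17. The remaining steps give the exact integer $k$ and show that a helper cannot exploit noise it has not seen.

***Proof of Lemma 3:*** Fix a small $\kappa\in(0,\delta/4)$. Put $q=d+\kappa$ in case (i) and $q=d+\gamma$ in case (ii), and set

$$t_1=\sigma_1+\sqrt{2qL},\qquad t_2=\sigma_2+\sqrt{2\kappa L}.$$

If $V_j\le t_1$ and $U_j\le t_2$, then Eq. **6** gives $\eta_j\le p^{-g(q)+2\sqrt{r_2\kappa}+o(1)}$. By Eq. **7** we can choose $\kappa$ so that, for large $p$,

$$\eta_j\le h:=p^{-\gamma+\delta/4}\le p^{-\kappa}\qquad\text{whenever }V_j\le t_1,\ U_j\le t_2 . \tag{10}$$

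Also $B\le k+1\le p^{\theta+o(1)}$, so $BLp^{-\kappa}\le p^{\theta-\kappa+o(1)}$.

Let $\bar w_a=E_P[w_a\mid D]$. Given $D$ and $M=a$, the law of $I$ under $Q$ has density $w_a/\bar w_a\le1/\bar w_a$ with respect to $P(\cdot\mid D)$. Moreover,

$$E_Q[1/\bar w_M]=\sum_aP\{\bar w_a>0\}\le p^B. \tag{11}$$

For $i=0,1$, put $w_{a,j}^i=E_P[w_a\mid D,I_j=i]$. On the event $M=a$,

$$m_j=\frac{\eta_jw_{a,j}^1}{\eta_jw_{a,j}^1+(1-\eta_j)w_{a,j}^0}.$$

Call feature $j$ *flagged* if $w_{M,j}^1>8w_{M,j}^0$. An unflagged feature has $m_j\le8\eta_j$. A flagged feature with $\eta_j\le1/8$ has $m_j\ge4\eta_j$.

Whether $j$ is flagged does not depend on $U_j$. This is because $w_a$ depends only on $(I,D_1)$, and $w^i_{a,j}$ averages it over the coordinates $I_l$, $l\ne j$, with weights determined by the $\eta_l$.

Given $(D,M)$, partition the features into four sets:

- $G_1$: those with $V_j>t_1$;
- $G_2$: the unflagged ones with $V_j\le t_1$;
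- $G_3$: the flagged ones with $V_j\le t_1$ and $U_j>t_2$;
- $S$: the flagged ones with $V_j\le t_1$ and $U_j\le t_2$.

*The total mass of $S$.* By Jensen's inequality and conditional independence under $P$,

$$\sum_Sm_j\le\log E_Q\big[e^{\sum_SI_j}\mid D,M\big]\le\log\frac1{\bar w_M}+2\sum_S\eta_j\le\log\frac1{\bar w_M}+\frac12\sum_Sm_j .$$

Together with Eq. **11** and Jensen's inequality, this gives

$$\sum_Sm_j\le2\log(1/\bar w_M),\qquad E_Q\sum_Sm_j\le2BL. \tag{12}$$

Let $H=\{j\in S:m_j>p^{-\kappa}\}$. Then

$$E_Q\sum_{S\setminus H}m_j^2\le2BLp^{-\kappa}. \tag{13}$$

*The set $G_3$.* Under $Q$ and given $I$, the score $U_j$ is independent of $D_1$, $M$, and the other $U_l$. So a useful flagged feature with $V_j\le t_1$ falls in $G_3$ with probability $\omega=\bar\Phi(\sqrt{2\kappa L})\le p^{-\kappa}/2$, and in $S$ otherwise. Hence

$$E_Q\sum_{G_3}m_j^2\le E_Q\sum_{G_3}I_j=\frac\omega{1-\omega}E_Q\sum_SI_j\le2BLp^{-\kappa}. \tag{14}$$

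*The set $G_2$.* Put $f_j=E[I_j\eta_j1\{V_j\le t_1\}\mid I,D_1]$. This is the same function of $(I_j,V_j)$ under $P$ and under $Q$. Since $m_j^2\le8m_j\eta_j$ on $G_2$, we have $E_Q\sum_{G_2}m_j^2\le8E_Q\sum_jf_j$.

By Eq. **10**, $0\le f_j\le h+\omega\le2p^{-\kappa}$. The $f_j$ are independent under $P$. Put $s=p^\kappa/2$. Eq. **5** and the bound $e^x\le1+2x$ on $[0,1]$ give

$$s\,E_Q\sum_jf_j\le\log E_Qe^{s\sum_jf_j}\le BL+\log E_Pe^{s\sum_jf_j}\le BL+2s\,p\,E_P[I_1\eta_1].$$

Therefore

$$E_Q\sum_{G_2}m_j^2\le16BLp^{-\kappa}+16\,p\,E_P[I_1\eta_1]. \tag{15}$$

*The sets $G_1$ and $H$.* By Eq. **11**, the event $\bar w_M<p^{-B-2}$ has $Q$-probability at most $p^{-2}$. It contributes at most $1/p$ to the expectation in the lemma. We account for it separately and redefine $H$ to be empty on it.

Put $K=k+1+\lfloor p^{\theta-\kappa}\rfloor$. By Eq. **12**, we now always have

$$|H|\le2(B+2)Lp^\kappa\le6KLp^\kappa .$$

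Write $H_a(D)$ for the set $H$ when $M=a$, and define

$$N_a=\sum_{j\in H_a(D)}I_j,\qquad N'=\sum_{j\in G_1}I_j,\qquad z=p^{\gamma-\delta/2}.$$

Under $P$, the count $N'$ is binomial with mean at most $p^{1-\beta-q}$. Given $D$, it is independent of $N_a$, and Eq. **10** gives

$$E_P[z^{N_a}\mid D]\le\exp(zh|H_a|)\le\exp(6KLp^{\kappa-\delta/4})\le e^{K/2}.$$

In case (i), $(I,D)$ has the same law under $Q$ and $P$, so $E_QN'\le p^{\theta-\kappa}$. In this case put $N_a^*=N_a$.

In case (ii), $E_Pz^{N'}\le\exp(zp^{\theta-\gamma})=\exp(p^{\theta-\delta/2})\le e^{K/2}$, because $K\ge p^{\theta-\kappa}$. In this case put $N_a^*=N_a+N'$.

In both cases $E_Pz^{N_a^*}\le e^K$. For integers $x$ and $z\ge2$ we have $(x+1)_+\le z^x$. Using Eq. **5** and $B\le K(\gamma-\delta)$,

$$E_Q(N_M^*-K+1)_+\le\sum_aE_Pz^{N_a^*-K}\le p^B(e/z)^K\le(ep^{-\delta/2})^K\le ep^{-\delta/2}.$$

Finally, $\sum_{G_1\cup H}m_j^2\le E_Q[N'+N_M\mid D,M]$. Conditional Jensen's inequality yields

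$$E_Q\Big(\sum_{G_1\cup H}m_j^2-k\Big)_+\le2p^{\theta-\kappa}+ep^{-\delta/2}. \tag{16}$$

Adding Eqs. **13–16** and the term $1/p$, and applying Lemma 2, proves the lemma. ∎

***Proof of Lemma 4:*** The constructions use the values of $\beta$ and $r$. In regime (N) we have $\mathcal E(1)\to0$, so there it suffices to treat $k=1$. We use repeatedly that $\bar\Phi(\sqrt{2qL})=p^{-q+o(1)}$ for fixed $q>0$.

*The case of an expert.* Choose $\kappa\in(0,d)$ so small that $q=d-\kappa$ satisfies $g(q)+3\kappa<\gamma+\delta$. If $r_2>0$, require also $\kappa<r_2$. Call feature $j$ *shortlisted* if $V_j>\sigma_1+\sqrt{2qL}$. Both the expert and the classifier know the shortlist.

A feature is useful and shortlisted with probability $\pi=p^{-\beta-q+o(1)}$. Fix $k$ disjoint blocks, each of $\lceil2L/\pi\rceil=p^{1-\theta-\kappa+o(1)}$ features. There is room for them because $k\le p^{\theta+o(1)}$. With probability at least $1-kp^{-2}$, every block contains a useful shortlisted feature.

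The expected number of shortlisted features in a block is at most

$$3L+p^{\beta+q-(\sqrt{r_1}+\sqrt q)^2+o(1)}=p^{g(q)+r_2+o(1)}.$$

By Chernoff's bound, with probability $1-o(1)$ no block has more than $p^{g(q)+r_2+\kappa}$ of them. Cut the shortlist of each block, in order, into at most $p^{g(q)+3\kappa}$ groups of size at most $\lceil p^{r_2-\kappa}\rceil$. For each block, the expert names a group that contains a useful feature. This takes at most $p^{k(\gamma+\delta)}$ messages.

In (S) and (R), the classifier selects one feature from each named group. If $r_2=0$, the groups are singletons. Otherwise it selects the feature with the largest $z$ score in the $n-n_1$ samples that the expert did not see. A given useful feature scores above $\sqrt{(2r_2-\kappa)L}$ with probability $1-o(1)$. The probability that some useless feature of the group does so is $O(p^{-\kappa/2})$.

Hence the number $k'$ of useful selections satisfies $E(1-k'/k)\to0$. The sign of the sum of the selected coordinates of $X$ has error

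$$E\,\Phi(-\mu_0k'/\sqrt k)=\mathcal E(k)+o(1).$$

In (N), put $T_j=\sum_{n_1<i\le n}Y_iX_i(j)$. Let $j^*$ maximize $T_j+|X(j)|$ over the named group, and output the sign of $X(j^*)$. Apply the preceding threshold comparison to the scores $(T_j\pm X(j))/\sqrt{n-n_1+1}$. It shows that $j^*$ is useful with probability $1-o(1)$. The probability that some useful shortlisted feature in the block has $YX(j)<0$ is at most $3L\,\mathcal E(1)\le 3Lp^{-\nu r}$. So the error tends to 0.

The expert in this construction can be replaced by pooled assays that report whether a set contains a useful feature. Binary search over the groups of each block uses at most $k(\gamma+\delta)\log_2p$ assays in all. By Theorem 1, no other yes/no experiments do asymptotically better.

*The case of a contest.* Fix $\kappa\in(0,\delta/3)$ and put $q=d+\gamma_*+\kappa$. Fix $k$ disjoint blocks, each of $s=\lfloor p/\lceil n/r\rceil\rfloor=p^{1-\theta+o(1)}$ features. By Chernoff's bound, with probability $1-o(1)$ every block has between $s\epsilon/2$ and $2s\epsilon$ useful features, where $s\epsilon=p^{d+o(1)}$. Condition on such a $\mu$.

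Each team selects the features in these blocks whose $z$ scores exceed $\sqrt{2rL}+\sqrt{2qL}$. Call a block *good* for a team if the selection from it contains exactly one useful feature and at most $p^{\nu r-\kappa/2}$ useless ones.

The number of useful selections in a block is binomial with mean $p^{-\gamma_*-\kappa+o(1)}$. The number of useless selections is independent of it, and has mean at most

$$s\,p^{-(\sqrt r+\sqrt q)^2}\le p^{\nu r-\kappa+o(1)},$$

since $(\sqrt r+\sqrt{d+\gamma_*})^2=1-\theta-\nu r$. So each block is good with probability $p^{-\gamma_*-\kappa+o(1)}$, independently across blocks and teams. A given team has $k$ good blocks with probability at least $p^{-k(\gamma_*+2\kappa)}$.

In (S) and (R), such a team has selected exactly $k$ useful features and nothing else. The sign of their sum has true error $\mathcal E(k)$.

In (N), each team outputs the sign of the selected coordinate of $X$ that is largest in absolute value. In a good block, the useful coordinate has mean $Y\sqrt{2\nu rL}$. All useless selected coordinates are smaller than $\sqrt{(2\nu r-\kappa/2)L}$ in absolute value, except with probability $O(p^{-\kappa/4})$. The true error is therefore $o(1)$.

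This proves the assertion about unaided procedures. Among $\lfloor p^{k(\gamma_*+\delta)}\rfloor$ teams, at least one has $k$ good blocks with probability $1-o(1)$, and the judge selects it. ∎
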